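\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\bop{\noindent\textbf{Proof. }}
\def\eop{\hbox{}\nobreak\hfill\vrule width 2mm height 2mm depth 0mm\par\goodbreak\smallskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pr}{\mathfrak{p}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Picard approximations can diverge under the\\ Yamada--Watanabe condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Picard's successive approximations, started from the constant initial
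value, for It\^o and McKean--Vlasov equations with bounded coefficients. We
first show that they converge for all (possibly time-dependent) coefficients
with a given concave modulus of continuity $\rho$ if and only if
$\int_{0+}u\rho(u)^{-2}du=\infty$. Sufficiency is essentially due to Yamada.
We prove necessity with scalar equations which satisfy the Yamada--Watanabe
uniqueness condition. We then turn to scalar equations with a Lipschitz drift
and a uniformly elliptic diffusion coefficient $\sigma(x)$. The approximations
converge if $\sigma'\in L^p$ for some $p\geq2$. For each $p<2$ and $\alpha<1$,
however, there is such a $\sigma$, $\alpha$-H\"older and with $\sigma'\in L^p$,
for which $dX=\sigma(X)dB$, $X_0=0$, has a unique strong solution while no
subsequence of the approximations converges in probability. Every limit point
of their laws on path space is singular with respect to the law of the
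solution.
\end{abstract}

\section{Introduction}

This paper is about the oldest method for solving the stochastic differential
equation
\begin{equation}\label{MV}
dX_t=b(t,X_t,\PP_{X_t})\,dt+\sigma(t,X_t,\PP_{X_t})\,dB_t,\qquad X_0=x.
\end{equation}
Here $B$ is a Brownian motion and $\PP_{X_t}$ is the law of $X_t$. Thus
(\ref{MV}) is a McKean--Vlasov equation, and an It\^o equation when the law does
not appear. Its Picard approximations are $X^0\equiv x$ and
\begin{equation}\label{Picard}
X^{n+1}_t=x+\int_0^tb(s,X^n_s,\PP_{X^n_s})\,ds+\int_0^t\sigma(s,X^n_s,\PP_{X^n_s})\,dB_s .
\end{equation}

It\^o \cite{Ito} proved their convergence for Lipschitz coefficients. Yamada
\cite{Yam} extended this to moduli of continuity $\rho$ which satisfy a
concavity assumption and
\begin{equation}\label{test}
\int_{0+}\frac{u}{\rho(u)^2}\,du=\infty;
\end{equation}
see also Taniguchi \cite{Tan}. In dimension one, uniqueness requires much less.
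By the theorem of Yamada and Watanabe \cite{YW}, it is enough that the drift
satisfy Osgood's condition and that the modulus of $\sigma$ satisfy
$\int_{0+}\rho^{-2}=\infty$. This allows every H\"older exponent
$\alpha\geq1/2$, whereas (\ref{test}) allows no exponent below $1$. The Euler
scheme still converges in this wider class \cite{KN}.

The same gap appears in the work of Bahlali, Mezerdi and Mezerdi \cite{BMM},
which is our starting point. Their Theorem 3.3 extends the Yamada--Watanabe
theorem to McKean--Vlasov equations whose diffusion coefficient does not
depend on the law, but their Theorem 4.1, on the convergence of (\ref{Picard}),
needs Lipschitz coefficients. (When a H\"older diffusion coefficient depends on
the law, uniqueness itself can fail \cite{BNP}.) For continuous coefficients
with pathwise uniqueness, convergence is equivalent to $X^{n+1}-X^n\to0$
\cite{BMO,MBKM}. M\"uller's example for ordinary differential equations, see
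\cite{CL}, shows that this is not automatic. Its drift violates Osgood's
condition, however, so it says nothing about the Yamada--Watanabe class. Noise
can also help: with additive Brownian noise the approximations converge for
H\"older drifts, as shown by Wei, Hu, Lv and Yuan \cite{WHLY}. To our knowledge
it has remained undecided whether they converge under the Yamada--Watanabe
condition, even for a uniformly elliptic $\sigma$.

Our objective is to answer this question and to locate the threshold for
convergence. The answer is negative. For bounded coefficients, with time
dependence allowed, we prove that (\ref{test}) is necessary as well as
sufficient for convergence in the whole class with concave modulus $\rho$
(Theorem \ref{thm:modulus}). The counterexamples are scalar It\^o equations
with a $\frac12$-H\"older diffusion coefficient and a drift depending on time
only. We then consider a scalar, bounded, uniformly elliptic $\sigma(x)$ with a
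bounded Lipschitz drift. Here $\sigma'\in L^p$ guarantees convergence exactly
when $p\geq2$ (Theorems \ref{thm:sobolev} and \ref{thm:main}). For $p<2$ we
construct a driftless equation, with $\sigma$ H\"older of any prescribed order
less than $1$, whose approximations stay uniformly apart from each other in
probability. They diverge almost surely on every interval $[0,T]$, and no
subsequence converges to the solution even in law on path space (Corollary
\ref{cor}).

The reason is that the scheme (\ref{Picard}) is an infinite system, even when
the equation is scalar. Watanabe and Yamada \cite{WY} found (\ref{test}) as a
uniqueness condition for systems, with counterexamples in dimension at least
three, and Swart \cite{Sw} gave a planar example of non-uniqueness driven by
one Brownian motion. We produce related effects, rotation and transience, among
the iterates of a single well-posed equation.

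\section{Setting and preliminary results}

\subsection{Assumptions}

We work on a filtered probability space satisfying the usual conditions, with
a horizon $T>0$. A \emph{modulus} is a continuous, concave, nondecreasing
function $\rho$ on $[0,\infty)$ with $\rho(0)=0$ and $\rho(u)>0$ for $u>0$. We
write $W_2$ for the Wasserstein distance on the space $\mathcal P_2(\R^d)$ of
laws with a finite second moment. We only use the inequality
$W_2(\PP_\xi,\PP_{\xi'})^2\leq\E|\xi-\xi'|^2$. The following assumptions will
appear.

\medskip
\noindent$(\mathbf H_1)$ The functions $b$ and $\sigma$ are bounded and Borel
on $[0,T]\times\R^d\times\mathcal P_2(\R^d)$.

\medskip
\noindent$(\mathbf H_\rho)$ For all $t,x,y,\mu,\mu'$,
\[
|b(t,x,\mu)-b(t,y,\mu')|+|\sigma(t,x,\mu)-\sigma(t,y,\mu')|
\leq\rho\big(|x-y|+W_2(\mu,\mu')\big).
\]

\noindent$(\mathbf H_2)$ The equation is scalar, $b$ is Lipschitz in $(x,\mu)$
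uniformly in $t$, and $\sigma=\sigma(x)$ is locally absolutely continuous with
$\inf\sigma>0$.

\medskip
The letters $C$ and $c$ denote positive constants whose values may vary.

\subsection{Three elementary estimates}

These lemmas are used in Section \ref{sec:main}. We write $\overline F$ for the
mean of a periodic function $F$.

\begin{lemma}\label{lem:periodic}
Let $w$ be a real Brownian motion and $F$ a bounded Borel function of period
$\varpi$. For $x\in\R$ and $\delta>0$,
\[
\E\Big|\int_0^\delta\big(F(x+w_s)-\overline F\big)ds\Big|
\leq8\varpi\sqrt\delta\;\overline{|F|}.
\]
\end{lemma}

\bop Choose $\Psi$ with $\Psi''=F-\overline F$ and $\Psi'(0)=0$. Then
$|\Psi'|\leq2\varpi\overline{|F|}$. By It\^o's formula the integral equals
$2\big(\Psi(x+w_\delta)-\Psi(x)-\int_0^\delta\Psi'(x+w_s)dw_s\big)$. \eop

The next function is the linear chirp of signal processing, known for its
narrow autocorrelation.

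\begin{lemma}\label{lem:chirp}
For an integer $N\geq1$, let $\varphi_N(y)=\sin(\pi Ny^2)\one_{[0,1]}(y)$ and
$\Gamma_N(z)=\int\varphi_N(y)\varphi_N(y+z)dy$. Then $\varphi_N$ is
$2\pi N$-Lipschitz and, with an absolute constant $C$,
\[
|\Gamma_N(0)-\tfrac12|\leq CN^{-1/2},\qquad
|\Gamma_N(z)|\leq (N|z|)^{-1}+CN^{-1/2}\quad(z\neq0).
\]
\end{lemma}

\bop The Lipschitz bound holds because $\varphi_N$ vanishes at $0$ and $1$. On
the interval where $y$ and $y+z$ lie in $[0,1]$, the product equals
\[
\tfrac12\cos\big(\pi Nz(2y+z)\big)-\tfrac12\cos\big(2\pi N(y+z/2)^2+\pi Nz^2/2\big).
\]
Integrate the first term explicitly. For the second, use the boundedness of
the Fresnel integrals. \eop

The last lemma is a small ball estimate for a martingale whose bracket is close
to a random multiple of the identity. We prove it by the method of mixtures
\cite{RS}.

\begin{lemma}\label{lem:ball}
Let $Z$ be a continuous local martingale in $\R^J$, $J\geq3$, with $Z_0=0$ and
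matrix bracket $\langle Z\rangle$. For $r>0$ and $N\geq1$,
\[
\PP\big(|Z_1|\leq r,\ \|\langle Z\rangle_1-a\,\Id\|\leq r^2
\text{ for some }a\geq Nr^2\big)\leq C_JN^{1-J/2},
\]
where $\|\cdot\|$ is the operator norm.
\end{lemma}

\bop Fix an integer $l\geq2$. Put $Q_s=lr^2\Id-\langle Z\rangle_s$ and
$\tau=1\wedge\inf\{s:\|\langle Z\rangle_s\|>(l-1)r^2\}$. For $\xi\in\R^J$, the
process $\exp(i\xi\cdot Z+\frac12\xi\cdot\langle Z\rangle\xi)$ stopped at
$\tau$ is a bounded martingale. Integrate in $\xi$ against the centred Gaussian
law of covariance $(lr^2)^{-1}\Id$. Since $Q_\tau\geq r^2\Id$, Fubini's theorem
applies and gives
\[
\E\Big[(lr^2)^{J/2}(\det Q_\tau)^{-1/2}
\exp\big(-\tfrac12Z_\tau\cdot Q_\tau^{-1}Z_\tau\big)\Big]=1.
\]
On the event $\{|Z_1|\leq r,\ r^2\Id\leq Q_1\leq4r^2\Id\}$ we have $\tau=1$, so
this event has probability at most $e^{1/2}(4/l)^{J/2}$. The event of the lemma
is covered by these events with $l>N$: choose $l$ such that
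$2r^2\leq lr^2-a<3r^2$. It remains to sum over $l$. \eop

\section{The exact modulus of continuity for convergence}

\begin{theorem}\label{thm:modulus}
Let $\rho$ be a modulus and $T>0$.

i) Suppose that (\ref{test}) holds. Under $(\mathbf H_1)$ and
$(\mathbf H_\rho)$, in any dimension, (\ref{MV}) has a unique strong solution
$X$, and $\E\sup_{t\leq T}|X^n_t-X_t|^2\to0$.

ii) Suppose that (\ref{test}) fails. Then there are bounded continuous real
functions $b(t)$ and $\sigma(t,x)$, with
\begin{equation}\label{both}
|\sigma(t,x)-\sigma(t,y)|\leq\min\big(\rho(|x-y|),|x-y|^{1/2}\big),
\end{equation}
such that the unique solution of $dX_t=b(t)dt+\sigma(t,X_t)dB_t$, $X_0=0$, is
deterministic and, for some $c>0$,
\[
\limsup_{n\to\infty}\PP\big(|X^n_T-X_T|\geq c\big)>\tfrac12 .
\]
In particular $X^n_T$ does not converge to $X_T$ in law.
\end{theorem}

For example, if $\rho(u)=u(\log\frac1u)^\theta$ near $0$, with $\theta\geq0$,
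convergence holds in the whole class exactly when $\theta\leq1/2$.

\subsection{Sufficiency}

\noindent\textbf{Proof of i).} This is Yamada's argument \cite{Yam} with the
law added. Put $\psi(v)=\rho(\sqrt v)^2$. The function $\psi$ is nondecreasing
and $\psi(v)/v$ is nonincreasing, so $\psi(v)\leq(1+v/v')\psi(v')$ for $v'>0$.
Hence $\E\psi(V)\leq2\psi(\E V)$ for every integrable $V\geq0$, and
\[
\E\rho\big(|\xi-\xi'|+W_2(\PP_\xi,\PP_{\xi'})\big)^2\leq8\psi\big(\E|\xi-\xi'|^2\big).
\]
The functions $u_N(t)=\sup_{n,m\geq N}\E\sup_{s\leq t}|X^n_s-X^m_s|^2$ are
bounded by $(\mathbf H_1)$. Doob's inequality gives
$u_{N+1}(t)\leq C\int_0^t\psi(u_N(s))ds$, so their decreasing limit satisfies
$u(t)\leq C\int_0^t\psi(u(s))ds$. Condition (\ref{test}) says that
$\int_{0+}dv/\psi(v)=\infty$, and Osgood's lemma yields $u=0$. Thus $(X^n)$ is a
Cauchy sequence. The same estimate shows that its limit is a solution and that
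any two solutions coincide. \eop

\subsection{Necessity}

We take $\sigma$ linear in a thin tube around the solution. The drift gives a
sequence of very small kicks at times tending to $0$. Each kick travels through
the successive iterates and is amplified on the way. We choose the size of the
$k$-th kick so that its effect at time $T$, on the iterate of index $9^k$, has
an order of magnitude independent of $k$.

\medskip
\noindent\textbf{Proof of ii).} \emph{Step 1: the coefficients.} The modulus
$\rho_0(u)=\frac14\min(\rho(u),\sqrt u)$ also violates (\ref{test}). For
$0<t\leq T$ define $r(t)$, $L(t)$ and $A(t)$ by
\[
t=\int_0^{r(t)}\frac{u\,du}{\rho_0(u)^2},\qquad
L(t)=\frac{2\rho_0(r(t))}{r(t)},\qquad A(t)=\int_t^TL(s)^2ds .
\]
Then $L^2=4r'/r$. Therefore $A$ decreases from $\infty$ to $0$, and
\begin{equation}\label{rA}
r(t)=r(T)e^{-A(t)/4},\qquad L(t)^2\leq1/r(t)\leq Ce^{A(t)/4}.
\end{equation}
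Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to
$0$ on $[1,\infty)$. With $\eta\in(0,1)$ to be chosen in Step 2, put
\[
n_k=9^k,\qquad c_k=\eta\sqrt{n_k}\,e^{-n_k/2},\qquad
f(t)=\sum_{k\geq1}c_k\,\chi\big(n_k^2(A(t)-n_k)\big),\qquad f(0)=0 .
\]
The derivative $f'$ vanishes unless $n_k\leq A(t)\leq n_k+1$ for some $k$. In
that case $|f'|\leq Cc_kn_k^2e^{n_k/4}$ by (\ref{rA}), and this bound tends to
$0$. Hence $f\in C^1[0,T]$. Let $\kappa_t$ be the projection of $\R$ onto
$[-r(t),r(t)]$, and set
\[
b=f',\qquad \sigma(t,x)=L(t)\,\kappa_t(x-f(t)),\qquad\sigma(0,x)=0.
\]
Since $|\sigma(t,x)|\leq2\rho_0(r(t))$, the function $\sigma$ is bounded and
continuous. By concavity,
\[
|\sigma(t,x)-\sigma(t,y)|\leq2\rho_0(r(t))\min\big(|x-y|/r(t),2\big)\leq4\rho_0(|x-y|),
\]
which is (\ref{both}). The function $f$ is a solution, and it is the only one
by \cite{YW}. The errors $D^j=f-X^j$ satisfy
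\[
D^0=f,\qquad D^{j+1}_t=\int_0^tL(s)\kappa_s(D^j_s)\,dB_s .
\]

\emph{Step 2: the linear response to one kick stays in the tube.} Fix $k$,
write $n=n_k$, and define $t_k$ by $A(t_k)=n$. Let
\[
\Lambda^0_t=c_k\one_{\{t\geq t_k\}},\qquad
\Lambda^{j+1}_t=\int_0^tL(s)\Lambda^j_s\,dB_s .
\]
For $t\geq t_k$ write $A=A(t)$, $S=n-A$ and $w_S=\int_{t_k}^tL\,dB$. Then
$(w_S)_{0\leq S\leq n}$ is a Brownian motion. The generating function of its
iterated integrals is $\exp(zw_S-z^2S/2)$, see \cite[Chapter IV, \S3]{RY}. By
Cauchy's formula,
\begin{equation}\label{cauchy}
\Lambda^j_t=\frac{c_k}{\pi}\operatorname{Re}\int_0^\pi
\exp\Big(w_Se^{i\theta}-\frac S2e^{2i\theta}-ij\theta\Big)d\theta .
\end{equation}
The real part of the exponent is
\[
\frac S2+w_S\cos\theta-S\cos^2\theta
\leq\frac S2+1+\frac{w_S^2}{2(1+S)}-\frac{1+S}2\cos^2\theta .
\]
Integration in $\theta$ produces a factor $C(1+S)^{-1/2}$. Since
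$n\leq(1+A)(1+S)$, we obtain, with an absolute constant $C$,
\begin{equation}\label{envelope}
\sup_{j\geq0}|\Lambda^j_t|\leq C\eta\,(1+A)^{1/2}
\exp\Big(-\frac A2+\frac{w_S^2}{2(1+S)}\Big).
\end{equation}
Let $\tau=T\wedge\inf\{t\geq t_k:w_S^2\geq(1+S)(K+A/4)\}$. Splitting according
to the integer part of $A$ gives
\[
\PP(\tau<T)\leq\sum_{l=0}^{n-1}\PP\Big(\sup_{S\leq n-l}w_S^2\geq(n-l)(K+l/4)\Big)
\leq2\sum_{l\geq0}e^{-K/2-l/8}.
\]
Fix $K$ so that the last expression is at most $1/10$. On $[t_k,\tau]$, the
right side of (\ref{envelope}) is at most $C\eta e^{K/2}(1+A)^{1/2}e^{-3A/8}$.
By (\ref{rA}) we can fix $\eta$, independently of $k$, so that
\begin{equation}\label{tube}
|\Lambda^j_t|\leq r(t)\qquad\text{for all }j\geq0,\ 0<t\leq\tau .
\end{equation}

\emph{Step 3: the other kicks do not affect the $n$-th iterate.} Put
$e_j(t)=\E[(D^j_t-\Lambda^j_t)^2\one_{\{t\leq\tau\}}]$. By (\ref{tube}) we have
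$\Lambda^j_t=\kappa_t(\Lambda^j_t)$ up to time $\tau$, and $\kappa_t$ is
$1$-Lipschitz. Hence $e_{j+1}(t)\leq\int_0^tL(s)^2e_j(s)ds$. Iterating, and
using $A$ as the variable of integration, we get
\[
e_n(T)\leq\int_0^\infty(f-\Lambda^0)^2\frac{A^{n-1}}{(n-1)!}\,dA .
\]
Moreover
\[
|f-\Lambda^0|\leq c_k\one_{\{n\leq A\leq n+n^{-2}\}}+\sum_{l\neq k}c_l\one_{\{A\leq n_l+1\}} .
\]
The weighted integral of the square of the first term is at most
$c_k^2n^{-2}e^{n+1}\leq e/n$. For the term of index $l$ put $\lambda=n_l+1$.
Using $n!\geq(n/e)^n$ and $n\log(\lambda/n)\leq2\sqrt{n\lambda}-2n$, we bound
the weighted integral of its square by
\[
c_l^2\frac{\lambda^n}{n!}\leq e\,n_l\,e^{-(\sqrt\lambda-\sqrt n)^2}
\leq e\,n_l\,e^{-\max(n_l,n)/4}.
\]
Minkowski's inequality now shows that $e_n(T)\to0$ as $k\to\infty$.

\emph{Step 4: the size of the response.} The variable $\xi=w_n/\sqrt n$ is
standard normal. In (\ref{cauchy}) take $j=S=n$ and $\theta=\pi/2+u/\sqrt n$.
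For bounded $u$ and $\xi$ the exponent is
\[
n/2+i(\sqrt n\,\xi-n\pi/2)-\xi u-u^2+o(1).
\]
On the whole range of integration its real part is at most
$n/2+|\xi u|-4u^2/\pi^2$. Dominated convergence gives the classical asymptotic
formula for Hermite polynomials \cite{Sz}, in the form
\[
\Lambda^n_T=\eta\,\pi^{-1/2}e^{\xi^2/4}\cos(\sqrt n\,\xi-n\pi/2)+o(1),
\]
uniformly for bounded $\xi$. The phase is asymptotically uniform modulo $2\pi$.
So the cosine has absolute value at least $1/2$ with probability tending to
$2/3$. Since $\frac12\pi^{-1/2}>\frac14$, Steps 2 and 3 yield
\[
\liminf_{k\to\infty}\PP\big(|D^{n_k}_T|\geq\eta/4\big)\geq\tfrac23-\tfrac1{10}>\tfrac12 .
\]
\eop

\section{Convergence for elliptic Sobolev coefficients}

The preceding example is degenerate and depends on time. For a uniformly
elliptic $\sigma(x)$ one can go beyond (\ref{test}). The next theorem covers,
for instance, cusps of the form $1+|x|^\alpha$ near $0$ with $\alpha>1/2$. Its
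use of the maximal function is standard for equations with Sobolev
coefficients \cite{CDL,Zh}.

\begin{theorem}\label{thm:sobolev}
Assume $(\mathbf H_1)$, $(\mathbf H_2)$ and $\sigma'\in L^p(\R)$ for some
$p\in[2,\infty]$. Then (\ref{MV}) has a unique strong solution $X$, and
\[
\E\sup_{t\leq T}|X^n_t-X_t|^2\leq C^n/\sqrt{n!},\qquad n\geq1 .
\]
\end{theorem}

\bop Let $M$ be the uncentred Hardy--Littlewood maximal function of $\sigma'$.
Then $|\sigma(x)-\sigma(y)|\leq M(x)|x-y|$. Since $M\in L^p$, we have
$M^2\leq C+F$ with $0\leq F\in L^1$.

Let $U$ be a solution, or one of the $X^n$ with $n\geq1$. Its drift is bounded
and its diffusion coefficient is bounded above and below. Apply the
It\^o--Tanaka formula to $\Psi(U)$, where $\Psi''=F$ and
$|\Psi'|\leq\|F\|_{L^1}$. For every stopping time $\tau\leq t$ this gives
\[
\E\int_\tau^tM(U_s)^2ds\leq C\,\E\sqrt{t-\tau}
=\frac C2\int_0^t\frac{\PP(\tau<s)}{\sqrt{t-s}}\,ds .
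\]
Let $V$ be continuous and adapted with $V_0=x$, and put
$S_t=\sup_{s\leq t}|U_s-V_s|^2$. Take $\tau=t\wedge\inf\{s:S_s>\lambda\}$ and
integrate over $\lambda>0$. We obtain
\[
\E\int_0^t|\sigma(U_s)-\sigma(V_s)|^2ds\leq\E\int_0^tM(U_s)^2S_s\,ds
\leq C\int_0^t\frac{\E S_s}{\sqrt{t-s}}\,ds .
\]
The drift is Lipschitz, so $u_n(t)=\E\sup_{s\leq t}|X^{n+1}_s-X^n_s|^2$
satisfies $u_n(t)\leq C\int_0^t(t-s)^{-1/2}u_{n-1}(s)ds$ for $n\geq1$.
Consequently $u_n(T)\leq C^{n+1}/\Gamma(1+n/2)$, with $\Gamma$ Euler's function.
Summing square roots gives convergence at the stated rate. The limit is a
solution because the coefficients are bounded and continuous in $(x,\mu)$. The
same integral inequality, applied to two solutions, gives uniqueness. \eop

\section{Divergence for an autonomous elliptic equation}\label{sec:main}

We now show that the exponent $2$ cannot be lowered, even if $\sigma$ is also
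H\"older of an order close to $1$.

\begin{theorem}\label{thm:main}
Let $\frac12\leq\alpha<1$ and $1\leq p<2$. There is an $\alpha$-H\"older,
absolutely continuous function $\sigma:\R\to[\frac12,\frac32]$, locally
Lipschitz on $\R\setminus\{0\}$ and with $\sigma'\in L^p(\R)$, such that the
Picard approximations of
\begin{equation}\label{auto}
dX_t=\sigma(X_t)\,dB_t,\qquad X_0=0,
\end{equation}
satisfy, for every $T>0$,
\begin{equation}\label{apart}
\lim_{\eta\downarrow0}\ \sup_{1\leq n<m}\
\PP\Big(\sup_{t\leq T}|X^m_t-X^n_t|\leq\eta\Big)=0 .
\end{equation}
\end{theorem}

The coefficient will oscillate so fast that two iterates which are apart pass
almost orthogonal noises to their successors. The differences of several pairs
of iterates then behave like a time-changed Brownian motion in high dimension,
which does not return to the origin. Thus some pair stays apart a little
longer, and it keeps the following pairs apart.

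\subsection{The diffusion coefficient}

Fix integers $R\geq1$ and $q\geq2R+4$ such that
\[
(R+2)p<2R+1,\qquad (q-R)/(q+2)\geq\alpha .
\]
Until the end of the proof of Theorem \ref{thm:main}, constants depend only on
$q$, $R$ and, where indicated, a moment exponent. In particular \emph{they do
not depend on the indices of the iterates.}

For $k\geq1$ put $\ell_k=2^{-(2R+4)k}$, $N_k=2^{(q-2R-2)k}$ and
\[
g_k(x)=2^{(R-q)k}\sum_{i\in\mathbb Z}\varphi_{N_k}\Big(\frac{x-i\,16^{-k}}{\ell_k}\Big).
\]
This function has period $16^{-k}$ and vanishes at the multiples of its period.
It is supported on intervals of length $\ell_k\leq16^{-k}/4$, which we call
pulses, and it is $2\pi2^{(R+2)k}$-Lipschitz. Moreover
\begin{equation}\label{corr}
\overline{g_k(\cdot)\,g_k(\cdot+z)}=4^{-qk}\,\Gamma_{N_k}(z/\ell_k),\qquad|z|\leq\ell_k .
\end{equation}
On the zone $\Delta_k=\{2^{-k}\leq|x|<2^{1-k}\}$ set $g=g_k$ and $a=2^{-qk}$.
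Set $g=a=0$ at $0$ and for $|x|\geq1$. We define
\[
\sigma=1+g .
\]
The function $g$ vanishes at the endpoints of the zones. It is continuous,
locally Lipschitz away from $0$, and $|g|\leq\frac12$. On the closure of each
component of $\Delta_k$,
\[
|g(x)-g(y)|\leq C\min\big(2^{(R-q)k},2^{(R+2)k}|x-y|\big)\leq C|x-y|^{(q-R)/(q+2)},
\]
so $g$ is $\alpha$-H\"older on $\R$. The pulses occupy a fraction $4^{-Rk}$ of
$\Delta_k$, whence
\[
\int|g'|^p\leq C\sum_k2^{((R+2)p-2R-1)k}<\infty .
\]
Thus $\sigma$ has the required regularity. Finally, the integral of $g_k^2$
over an interval of length $l$ is at most $4^{-qk}(l+16^{-k})$, by
(\ref{corr}). Summing over the zones gives
\begin{equation}\label{gsquare}
\Big|\int_x^yg(z)^2dz\Big|\leq CM^{2q}\big(|x-y|+M^4\big),\qquad|x|,|y|\leq M .
\end{equation}

\subsection{Rescaling and averaging}

Let $\varepsilon>0$ be smaller than a constant depending on $q$ and $R$. Put
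\[
w_s=\frac{B_{\varepsilon^2s}}{\varepsilon},\qquad
y^n_s=\frac{X^n_{\varepsilon^2s}-B_{\varepsilon^2s}}{\varepsilon^{q+1}},\qquad
h^n_s=\frac{g(X^n_{\varepsilon^2s})}{\varepsilon^{q}},\qquad
v_s=\frac{a(\varepsilon w_s)^2}{2\varepsilon^{2q}},
\]
where $y^n$ is used only for $n\geq1$. Then $w$ is a Brownian motion, $h^0=0$,
and
\[
y^{n+1}_s=\int_0^sh^n\,dw,\qquad n\geq0 .
\]
We have $v_s\leq|w_s|^{2q}$, and
\begin{equation}\label{vlow}
v_s\geq c|w_s|^{2q}\quad\text{when }|w_s|<1/\varepsilon .
\end{equation}
Let $\delta=1/\lceil\varepsilon^{-4}\rceil$. We write $\|\cdot\|_\nu$ for the
norm of $L^\nu(\PP)$ and $\osc_I$ for the oscillation over an interval $I$.

\begin{lemma}\label{lem:moments}
For $n\geq0$, $\nu\geq2$ and every interval $I\subset[0,4]$ with
$|I|\geq\delta$,
\[
\Big\|\int_I(h^n_s)^2ds\Big\|_\nu\leq C_\nu|I|,\qquad
\|\osc_Iy^{n+1}\|_\nu\leq C_\nu|I|^{1/2}.
\]
\end{lemma}

\bop We may assume $n\geq1$. The process $x_s=X^n_{\varepsilon^2s}/\varepsilon$
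is a martingale with diffusion coefficient in $[\frac12,\frac32]$. Let
$I=[s_0,s_1]$ and $M=\sup_{s\leq4}|x_s|$. Choose $\Psi$ with
$\Psi''(x)=\varepsilon^{-2q}g(\varepsilon x)^2$ and
$\Psi(x_{s_0})=\Psi'(x_{s_0})=0$. By (\ref{gsquare}), on the range of
$(x_s)_{s\in I}$ we have
\[
|\Psi'|\leq CM^{2q}\big(\osc_Ix+\varepsilon^3M^4\big).
\]
The right side has $L^\nu$ norm at most $C_\nu|I|^{1/2}$ for every $\nu$. By
It\^o's formula,
\[
\int_I(h^n_s)^2ds\leq8\Big(\Psi(x_{s_1})-\int_I\Psi'(x_s)\,dx_s\Big).
\]
The H\"older and Burkholder--Davis--Gundy inequalities give the first bound.
The second follows from the first by Burkholder--Davis--Gundy. \eop

Divide $[0,1]$ into \emph{cells} $I=[s_I,s_I+\delta]$. For $1\leq n<m$, we say
that $(n,m)$ is \emph{separated} on $I$ if
\[
|y^m_{s_I}-y^n_{s_I}|>\varepsilon^{1/2}.
\]
By convention $(0,m)$ is separated on every cell. A nonnegative random variable
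is called \emph{negligible} if its expectation is at most $C\varepsilon^c$.

\begin{lemma}\label{lem:average}
For $1\leq n<m$, the following sums over cells are negligible:
\[
\sum_I\Big|\int_I\big((h^n_s)^2-v_s\big)ds\Big|,\qquad
\sum_{I:\ (n,m)\text{ separated on }I}\Big|\int_Ih^n_sh^m_s\,ds\Big| .
\]
\end{lemma}

\bop We treat the first sum as the case $m=n$. Put $\gamma=1/(20q)$. For a cell
$I$, let $u=y^n_{s_I}$ and $u'=y^m_{s_I}$. Let $\Omega_I$ be the event that
\[
\varepsilon^\gamma\leq|w_{s_I}|\leq\varepsilon^{-\gamma},\qquad
|u|,|u'|\leq\varepsilon^{-\gamma},
\]
and that $\varepsilon w_{s_I}$ is at distance at least $\varepsilon^2$ from the
endpoints of the zones. Only $O(\log\frac1\varepsilon)$ endpoints are
concerned, and the density of $w_{s_I}$ is at most $s_I^{-1/2}$. Together with
Lemma \ref{lem:moments}, this gives
$\PP(\Omega_I^c)\leq C\varepsilon^\gamma s_I^{-1/2}$ when $s_I>0$. Let
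$\Omega_I'$ be the event that $w$, $y^n$ and $y^m$ oscillate by at most
$\varepsilon^{3/2}$ on $I$. By Lemma \ref{lem:moments}, its complement has
probability at most $C\varepsilon$. The term of either sum corresponding to $I$
has $L^2$ norm at most $C\delta$. By the Cauchy--Schwarz inequality, the total
contribution of the complements of the events $\Omega_I\cap\Omega_I'$ is
therefore negligible.

On $\Omega_I$, define $k$ by $\varepsilon w_{s_I}\in\Delta_k$ and put
$\lambda=\varepsilon^{-2q}4^{-qk}=2v_{s_I}$. Then
\begin{equation}\label{scales}
\varepsilon^{\gamma-1}\leq2^k\leq2\varepsilon^{-1-\gamma},\qquad
\lambda\leq\varepsilon^{-1/10},\qquad 2\varepsilon^{q+1-\gamma}\leq\ell_k ,
\end{equation}
the last inequality because $2R+4\leq q$. For $z\in\R$ let
\[
G_z(x)=\varepsilon^{-q}g_k(\varepsilon x+\varepsilon^{q+1}z).
\]
Let $H_z(x)=\varepsilon^{-q}2^{(R-q)k}$ if $\varepsilon x+\varepsilon^{q+1}z$
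is within distance $\ell_k$ of a pulse of $g_k$, and $H_z(x)=0$ otherwise. Then
$|G_z|\leq H_z$ and $\overline{H_z^2}\leq3\lambda$. Note that
$(q+2)\gamma\leq1/15$. If $|z'-z|\leq\varepsilon^{3/2}$, the Lipschitz bound on
$g_k$ and (\ref{scales}) give
\[
|G_{z'}-G_z|\leq2\pi\,2^{(q+2)k}\varepsilon^{q+5/2}H_z\leq\varepsilon^{1/3}H_z .
\]
On $\Omega_I\cap\Omega_I'$, the points $\varepsilon w_s$,
$X^n_{\varepsilon^2s}$ and $X^m_{\varepsilon^2s}$ remain in $\Delta_k$ for
$s\in I$. Hence, for $s\in I$,
\begin{equation}\label{freeze}
v_s=\lambda/2,\qquad
\big|h^n_sh^m_s-(G_uG_{u'})(w_s)\big|\leq3\varepsilon^{1/3}(H_uH_{u'})(w_s).
\end{equation}

By (\ref{corr}) and (\ref{scales}),
$\overline{G_uG_{u'}}=\lambda\Gamma_{N_k}(\zeta)$ with
$\zeta=\varepsilon^{q+1}(u'-u)/\ell_k$. We have
$N_k^{-1/2}\leq2^{-k}\leq\varepsilon^{1/3}$. If $m=n$ then $\zeta=0$. If
$(n,m)$ is separated on $I$, then
\[
N_k|\zeta|\geq2^{(q+2)k}\varepsilon^{q+3/2}\geq\varepsilon^{-1/3}.
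\]
In both cases Lemma \ref{lem:chirp} yields
\begin{equation}\label{mean}
\big|\overline{G_uG_{u'}}-\tfrac\lambda2\one_{\{m=n\}}\big|\leq C\lambda\varepsilon^{1/3}.
\end{equation}

The event $\Omega_I$, the event of separation and the variables $k,u,u'$ are
known at time $s_I$. Condition on the past at that time, and apply Lemma
\ref{lem:periodic} to $G_uG_{u'}$ and to $H_uH_{u'}$. These functions have
period $16^{-k}/\varepsilon\leq\varepsilon^{3-4\gamma}\leq\varepsilon^{1/2}\sqrt\delta$,
and their absolute values have mean at most $3\lambda$. With (\ref{freeze}) and
(\ref{mean}), this shows that the expected contribution of $I$ on
$\Omega_I\cap\Omega_I'$ is at most $C\varepsilon^{1/3-1/10}\delta$. There are
$1/\delta$ cells, so the lemma follows. \eop

Next we show that separation passes from a pair to its successor.

\begin{lemma}\label{lem:pass}
For $1\leq n<m$, let $U$ be the union of the cells on which $(n-1,m-1)$ is
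separated and $(n,m)$ is not. The Lebesgue measure $|U|$ is negligible.
\end{lemma}

\bop The martingale $D=y^m-y^n$ has bracket $\int(h^{m-1}-h^{n-1})^2ds$. By
Lemma \ref{lem:average}, up to a negligible error,
$\int_Ud\langle D\rangle$ equals $2\int_Uv\,ds$ if $n\geq2$, and
$\int_Uv\,ds$ if $n=1$. By Lemma \ref{lem:moments} with large $\nu$, outside an
event of probability at most $C\varepsilon$ the oscillation of $D$ on every
cell is at most $\varepsilon^{1/2}$. In that case $|D|\leq2\varepsilon^{1/2}$
on $U$. The expected local time of $D$ at any level, up to time $1$, is at most
$\E|D_1|\leq C$. Hence
\[
\E\int_0^1\one_{\{|D_s|\leq2\varepsilon^{1/2}\}}\,d\langle D\rangle_s\leq C\varepsilon^{1/2}.
\]
Using the Cauchy--Schwarz inequality on the exceptional event, we conclude that
$\E\int_Uv\,ds\leq C\varepsilon^{c_0}$ for some $c_0>0$. Finally
\[
|U|\leq\varepsilon^{-c_0/2}\int_Uv_s\,ds+\big|\{s\leq1:v_s\leq\varepsilon^{c_0/2}\}\big|,
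\]
and the last term is negligible by (\ref{vlow}). \eop

\subsection{Proof of Theorem \ref{thm:main}}

From now on a \emph{pair} is $\pr=(n,m)$ with $1\leq n<m$. Let
$\beta(\pr,\varepsilon)$ be the total length of the cells on which $\pr$ is not
separated. Applying Lemma \ref{lem:pass} $n$ times gives
\begin{equation}\label{crude}
\E\beta(\pr,\varepsilon)\leq Cn\varepsilon^c .
\end{equation}
We need a bound which does not deteriorate with $n$.

Put $J=42$, $\varepsilon_j=e^{-\sqrt j}$ and $t_j=\varepsilon_j^2$. The integer
$j$ is always assumed larger than a constant depending on $q$ and $R$. Note
that every positive power of $\varepsilon_j$ decreases faster than every power
of $1/j$. Define the events
\begin{align*}
E_j(\pr)&=\big\{\beta(\pr,\varepsilon_{j+1})>j^{-2}\big\},\\
A_j(\pr)&=\Big\{\max_{0\leq i<2J}|X^{m-i}_t-X^{n-i}_t|\leq t^{\frac{q+1}2+\frac18}
\text{ for some }t\in[t_{j+1},t_j]\Big\}.
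\end{align*}
The second definition applies when $n>2J$. For $n\leq2J$ we set
$A_j(\pr)=\emptyset$. Let $\mathcal N(\pr)$ be the set of pairs with both
entries in $[n-2J,n]\cup[m-2J,m]$. Its cardinality is at most $(4J+2)^2$. In
Steps 1 and 2 we rescale with $\varepsilon=\varepsilon_{j+1}$.

\medskip
\emph{Step 1: separation persists in time.} We claim that
\begin{equation}\label{step1}
\PP\Big(A_j(\pr)\setminus\bigcup_{\pr'\in\mathcal N(\pr)}E_j(\pr')\Big)\leq Cj^{-4}.
\end{equation}
We may assume $n>2J$. Choose a set $\mathcal I$ of $J$ integers $i\in[0,2J)$
for which $\lfloor i/(m-n)\rfloor$ is even. No two of them differ by $m-n$. So
the $2J$ indices $n-i-1$ and $m-i-1$, $i\in\mathcal I$, are distinct and
positive, and any two of them form a pair of $\mathcal N(\pr)$. Consider the
$\R^J$-valued martingale
\[
Z=\big(y^{m-i}-y^{n-i}\big)_{i\in\mathcal I},\qquad
dZ^i=(h^{m-i-1}-h^{n-i-1})\,dw .
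\]
Let $\pr'=(n',m')\in\mathcal N(\pr)$. By Lemma \ref{lem:average}, the cells on
which $\pr'$ is separated make a negligible contribution to
$|\int_0^1h^{n'}h^{m'}ds|$. By the Cauchy--Schwarz inequality, the other cells
contribute at most $\beta(\pr',\varepsilon)^{1/2}Q$, where
\[
Q^2=\delta^{-1}\sum_I\Big(\int_I|h^{n'}_sh^{m'}_s|\,ds\Big)^2 .
\]
Lemma \ref{lem:moments} gives $\|Q\|_8\leq C$, so
$\PP(Q>j^{1/2})\leq Cj^{-4}$. A negligible variable also exceeds $j^{-1/2}$
with probability at most $Cj^{-4}$. Put $V=\int_0^1v_s\,ds$, and use the first
sum of Lemma \ref{lem:average} for the squares. We find that, outside
$\bigcup_{\pr'}E_j(\pr')$ and an event of probability at most $Cj^{-4}$,
\[
\|\langle Z\rangle_1-2V\,\Id\|\leq Cj^{-1/2}\leq j^{-2/5}.
\]
By (\ref{vlow}), $V\geq c(\int_0^1w_s^2ds)^q$ unless
$\sup_{s\leq1}|w_s|\geq1/\varepsilon$. The Cameron--Martin formula
$\E\exp(-\lambda\int_0^1w_s^2ds)=(\cosh\sqrt{2\lambda})^{-1/2}$ shows that
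$\int_0^1w_s^2ds$ has negative moments of all orders. Hence
$\PP(V<j^{-1/5})\leq Cj^{-4}$. Now apply Lemma \ref{lem:ball} with
$r=j^{-1/5}$ and $N=j^{1/5}$, so that $N^{1-J/2}=j^{-4}$. We obtain
\[
\PP\Big(\{|Z_1|\leq j^{-1/5}\}\setminus\bigcup_{\pr'\in\mathcal N(\pr)}E_j(\pr')\Big)\leq Cj^{-4}.
\]
After rescaling, $[t_{j+1},t_j]$ is contained in $I^*=[1,1+2j^{-1/2}]$. Lemma
\ref{lem:moments} gives $\|\osc_{I^*}Z\|_{80}\leq Cj^{-1/4}$, and therefore
\[
\PP\big(\osc_{I^*}Z>\tfrac12j^{-1/5}\big)\leq Cj^{-4}.
\]
Outside all these events, $|Z|\geq\frac12j^{-1/5}$ throughout $I^*$. On
$A_j(\pr)$, however, $|Z_s|\leq C\varepsilon^{1/4}<\frac12j^{-1/5}$ for some
$s\in I^*$. This proves (\ref{step1}).

\medskip
\emph{Step 2: separation passes to the last pair of a block.} We claim that
\begin{equation}\label{step2}
\PP\Big(E_j(\pr)\setminus\bigcup_{l>j}A_l(\pr)\Big)\leq Cj^{-4}.
\end{equation}
For $n\leq2J$ this follows from (\ref{crude}). Let $n>2J$. Outside
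$\bigcup_{l>j}A_l(\pr)$ we have
\[
\max_{0\leq i<2J}|y^{m-i}_s-y^{n-i}_s|>s^q\varepsilon^{1/4},\qquad0<s\leq1 .
\]
So on each cell with $s_I\geq\varepsilon^{1/(4q)}$, one of the pairs
$(n-i,m-i)$, $0\leq i<2J$, is separated. If $\pr$ is not separated on this
cell, then one of these pairs is separated while its successor is not. By Lemma
\ref{lem:pass}, applied at most $2J$ times, $\beta(\pr,\varepsilon)$ is then
bounded by $\varepsilon^{1/(4q)}+\delta$ plus a negligible variable. Markov's
inequality gives (\ref{step2}).

\medskip
\emph{Step 3: the first failure.} Fix $\pr=(n,m)$. Let $\mathcal S_j$ be the
set of pairs with both entries in $[n-2Jj,n]\cup[m-2Jj,m]$. These sets increase
with $j$ and have at most $Cj^2$ elements. Moreover
$\mathcal N(\pr')\subset\mathcal S_{j+1}$ for $\pr'\in\mathcal S_j$. Put
$\mathcal A_j=\bigcup_{\pr'\in\mathcal S_j}A_j(\pr')$.

By (\ref{step1}) and (\ref{crude}),
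$\PP(\mathcal A_j)\leq Cj^2(j^{-4}+mj^2\varepsilon_j^c)$. For our fixed pair
this is summable in $j$. Hence, almost surely, only finitely many
$\mathcal A_j$ occur. On the other hand, (\ref{step1}) and (\ref{step2}) give
\[
\PP\Big(\mathcal A_j\setminus\bigcup_{l>j}\mathcal A_l\Big)\leq Cj^{-2},
\]
and this constant does not depend on $\pr$. Decomposing according to the
largest $l$ for which $\mathcal A_l$ occurs, we get
$\PP(\bigcup_{l>j}\mathcal A_l)\leq C/j$. Then (\ref{step2}) yields
$\PP(E_j(\pr))\leq C/j$. Outside $E_j(\pr)$, the pair $\pr$ is separated on at
least one cell. In the original variables this gives
\[
\sup_{1\leq n<m}\PP\Big(\sup_{t\leq t_{j+1}}|X^m_t-X^n_t|
\leq\varepsilon_{j+1}^{\,q+3/2}\Big)\leq\frac Cj .
\]
Letting $j\to\infty$ proves (\ref{apart}). \eop

\subsection{Divergence of the paths and of the laws}

Equation (\ref{auto}) has a pathwise unique strong solution $X$ by \cite{YW}.
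Since $\sigma$ is bounded below and has bounded variation, it also satisfies
Nakao's uniqueness condition \cite{Na}.

\begin{corollary}\label{cor}
Let $\sigma$ be given by Theorem \ref{thm:main} and let $T>0$. The Picard
approximations of (\ref{auto}) have the following properties.

i) Every deterministic subsequence of $(X^n)$ almost surely fails to converge
in $C[0,T]$.

ii) We have $\inf_{1\leq n<m}\E|X^m_T-X^n_T|^2>0$, and no subsequence of
$(X^n_T)$ converges in probability.

iii) The laws of the $X^n$ on $C[0,T]$ are tight, and each of their limit
points is singular with respect to the law of $X$.
\end{corollary}

\bop i) By Fatou's lemma, the probability of convergence is at most the
supremum in (\ref{apart}), for every $\eta>0$.

ii) The lower bound follows from (\ref{apart}) and Doob's inequality. The
sequence $(X^n_T)$ is bounded in $L^4$, so a subsequence converging in
probability would converge in $L^2$.

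iii) Tightness holds because $\sigma$ is bounded. Given a limit point, take a
subsequence along which $(X^{n-1},X^n,X^{n+1})$ converges in law to a triple
$(U,V,V')$, where $V$ has the given law. Since $\sigma$ is bounded and
continuous, $V$ and $V'-V$ are continuous martingales in the filtration of the
triple, with
\[
\langle V\rangle_t=\int_0^t\sigma(U_s)^2ds,\qquad
\langle V'-V\rangle_t=\int_0^t\big(\sigma(V_s)-\sigma(U_s)\big)^2ds .
\]
By (\ref{apart}) and the portmanteau theorem, $\sup_{t\leq T}|V'_t-V_t|>0$
almost surely. Hence $\langle V'-V\rangle_T>0$ almost surely. As $\sigma>0$,
the continuous functions $\sigma(U)^2$ and $\sigma(V)^2$ are almost surely not
identical. Thus, almost surely,
$\langle V\rangle_t\neq\int_0^t\sigma(V_s)^2ds$ for some rational $t\leq T$.

For a martingale with bounded diffusion coefficient, the sums of squared
increments along the dyadic partitions of $[0,t]$ converge almost surely to the
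bracket, because their mean square errors are summable. Consider the Borel set
of paths $\omega$ for which these sums converge to
$\int_0^t\sigma(\omega_s)^2ds$ for every rational $t\leq T$. It has probability
one under the law of $X$, and probability zero under the law of $V$. \eop

\begin{remark}
Both counterexamples satisfy the assumptions of the uniqueness theorem
\cite[Theorem 3.3]{BMM}. So the convergence theorem \cite[Theorem 4.1]{BMM}
does not extend to that class, even under uniform ellipticity. We do not know
whether (\ref{test}) remains necessary when only autonomous, uniformly elliptic
scalar equations are allowed. Our arguments also do not decide the case of the
square root coefficient $\sigma(x)=\sqrt{|x|}$.
\end{remark}

\end{document}
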